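\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent\emph{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Exact solvability conditions for the Inverse Optimal Control problem based on the minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, necessary and sufficient conditions are derived for the soft- and hard-constrained Inverse Optimal Control methods to recover cost weights from one noise-free trajectory. Islam, Herrmann and Carrasco gave a sufficient rank test and examined it for second-order systems. Here, controllable linear systems of any order $n$ are treated, with an unknown diagonal state weight and a known input weight. For one input, the determinant of the test factorises into a plant term and a Wronskian. Over an infinite horizon, the soft-constrained method then succeeds if and only if the plant term is non-zero and all closed-loop modes are excited. For $m$ inputs and given positive definite weights, $\lceil n/m\rceil$ modes are necessary, and they are sufficient for almost every plant. The two methods have identical solutions when the excited modes decay faster than the open loop grows. Over a finite horizon with free final state and positive weights, the hard-constrained method succeeds for every controllable single-input plant and almost every initial state. Finally, for analytic time-invariant nonlinear problems with $n\geq2$ and prescribed basis functions, a generic drift term makes the soft-constrained problem uniquely solvable along every trajectory that meets a regularity condition, if and only if the basis functions are linearly independent modulo constants.
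\end{abstract}

\section{Introduction}
Inverse Optimal Control (IOC) seeks the cost function behind an observed optimal motion. The cost is usually modelled as a weighted sum of known basis functions, so that only the weights have to be estimated. Such an estimate is meaningful only if the observation determines the weights. Whether it does depends on both the system dynamics and the initial condition.

The problem goes back to Kalman \cite{kalman}. Minimising the violation of the optimality conditions was proposed in \cite{keshavarz}, and led to the soft-constrained method of \cite{johnson} and the hard-constrained method of \cite{molloy}. The uniqueness results in \cite{molloy,jin21,karg,islam26} are rank conditions to be evaluated on the data at hand. For linear systems, recovery from a feedback law or from families of trajectories is studied in \cite{kreindler,inga,cao,yu}, and discrete-time receding-horizon data are treated in \cite{jin26}. For nonlinear systems, recovery from families of trajectories is studied in \cite{jean}, and transversality is used in \cite{ajami} to reconstruct generic costs of a vehicle model from three experiments. In geometric control, the non-trivial singular trajectories of generic control-affine systems are known to have corank one \cite{bonnard,chitour}.

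The closest work is that of Islam, Herrmann and Carrasco \cite{source}. Their Theorem 2 gives a sufficient observability condition for the soft-constrained method. For second-order single-input systems, they show that a single real mode defeats both methods, and they suggest that under-damped closed loops are solvable by the soft-constrained method, though not always by the hard-constrained one. This paper strengthens their results in three ways, always for exact data.
\begin{itemize}
\item Their condition is also necessary for analytic data (Theorem \ref{t:exact}). For analytic time-invariant problems with at least two states, Theorem \ref{t:generic} characterises the basis functions for which a generic drift gives solvability for all weights and all regular trajectories at once. Neither the cost nor the way in which the input enters is perturbed.
\item For controllable Linear Time Invariant (LTI) systems of any order, with diagonal state weight and known input weight, the ambiguity of the soft-constrained method is computed exactly: over an infinite horizon for any number of inputs (Theorem \ref{t:multi}), and over any horizon for one input (Theorem \ref{t:single}). The suggestion about under-damped systems turns out to be false on an explicit hypersurface of plants, and true elsewhere.
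\item In this LTI class, the two methods agree over an infinite horizon when the excited modes decay faster than the open loop grows (Theorem \ref{t:hard}). Over a finite horizon, the hard-constrained method can be strictly stronger (Theorem \ref{t:finite}).
\end{itemize}

Section II recalls the two methods. Nonlinear primary problems are analysed in Section III and LTI primary problems in Section IV. Examples follow in Section V and conclusions in Section VI.

\section{Preliminaries}
The subscripts $x$, $u$ and $p$ denote Jacobians of vector functions and column gradients of scalar functions, and $\partial=d/dt$. As in \cite{source}, the primary problem is
\begin{equation}\label{e:primary}
\underset{u}{\text{minimize}}\ \int_{t_0}^{t_f}c^T\phi(t,x,u)\,dt\quad\text{subject to}\quad\dot x=f(t,x,u),\quad x(t_0)=x_0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $c\in\R^k$. Its Hamiltonian is $H=c^T\phi+p^Tf$. An \emph{extremal} is a trajectory with continuous $u$, together with a costate $p$, such that $\dot p=-H_x$ and $H_u=0$.

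\begin{assu}
The functions $f$ and $\phi$ are $C^1$, and the observed trajectory is an extremal for the true weights $c$. All cost terms with known weights are collected in $\phi_k$, so that $c_k=1$.
\end{assu}

Let $l=k+n$ and, along the observed trajectory,
\[
A(t)=-\begin{bmatrix}0&0\\ \phi_x^T&f_x^T\end{bmatrix},\qquad C(t)=\begin{bmatrix}\phi_u^T&f_u^T\end{bmatrix}.
\]
The transition matrix of $A$ is $\Phi$. A \emph{null pair} is a solution $z=(\delta,q(t))$ of $\dot z=Az$, $Cz=0$, that is, $\delta\in\R^k$ is constant and
\begin{equation}\label{e:null}
\dot q=-\phi_x^T\delta-f_x^Tq,\qquad\phi_u^T\delta+f_u^Tq=0.
\end{equation}
The true pair $(c,p)$ is a null pair. Let $\cN\subset\R^l$ be the space of initial values of null pairs, which is the kernel of the observability Gramian of $(C,A)$. Let $\cD$ be the space of those $\delta$ with $\delta_k=0$ that occur in a null pair.

\subsection{Soft-constrained method}
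This method \cite{johnson} minimises
\begin{equation}\label{e:soft}
\int_{t_0}^{t_f}\big(\|\dot z-Az\|^2+\|Cz\|^2\big)\,dt
\end{equation}
over $z=(\hat c,\hat p(t))$, with $\hat c$ constant and $\hat c_k=1$. For a given $z(t_0)=z_0$, this secondary problem is a standard linear quadratic problem with control $\dot{\hat p}$. Its minimum is attained and equals $z_0^TP(t_0)z_0$, where $P\geq0$ solves a Riccati equation. No boundary condition is used, so the method can be applied on any observation window.

\subsection{Hard-constrained method}
This method \cite{molloy} enforces the costate equation and $\hat p(t_f)=0$. Then $\hat p=L\hat c$, where $\dot L=-\phi_x^T-f_x^TL$ and $L(t_f)=0$. The estimate minimises
\begin{equation}\label{e:hard}
\hat c^TW\hat c=\int_{t_0}^{t_f}\|(\phi_u^T+f_u^TL)\hat c\|^2dt\quad\text{subject to}\quad\hat c_k=1.
\end{equation}
Either method is said to \emph{recover the weights} if all its minimisers have $\hat c=c$.

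\subsection{Motivation for exact solvability conditions}
Define
\[
Q_\nu=\begin{bmatrix}C^T&(A^T+\partial)C^T&\cdots&(A^T+\partial)^{\nu-1}C^T\end{bmatrix},
\]
and let $N_s$ be the $l\times l$ identity matrix without its $k$th column. By \cite[Theorem 2]{source}, the soft-constrained problem has a unique solution if $N_s^TQ_l$ has full row rank almost everywhere on an initial interval. This leaves open which plants and trajectories pass the test, and whether anything can be recovered from those that fail it.

\section{Solvability of both methods for a general nonlinear primary problem}

\subsection{Solvability for the soft-constrained method}
\subsubsection{An exact form of the observability condition}
The first theorem adapts classical time-varying observability theory \cite{silverman} and is the basis for the later results.

\begin{thm}\label{t:exact}
(i) $\ker P(t_0)=\cN$. The minimiser of (\ref{e:soft}) is unique if and only if $\dim\cN=1$, and the minimising weights form the set $c+\cD$.

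(ii) If $A$ and $C$ are smooth near one instant $t_1$, and $Q_\nu(t_1)$ has rank $l-1$ for some $\nu$, then $\dim\cN=1$.

(iii) If $A$ and $C$ are analytic on $[t_0,t_f]$, then $\cN=\bigcap_\nu\ker Q_\nu^T(t_0)$. Moreover, $\dim\cN=1$ if and only if $N_s^TQ_{l-1}$ has full row rank at all but finitely many instants.
\end{thm}
\pf The integral (\ref{e:soft}) vanishes exactly on null pairs, and $(c,p)$ is a feasible null pair. This gives (i). For a solution of $\dot z=Az$, the vector $Q_\nu^Tz$ lists the derivatives of $Cz$ of orders $0,\dots,\nu-1$. Hence $\Phi(t_1,t_0)\cN\subset\ker Q_\nu^T(t_1)$, which gives (ii). An analytic function vanishes if all its derivatives vanish at $t_0$, which gives the formula in (iii).

The rank of $Q_\nu$ over the meromorphic functions is at most $l-1$. Once it fails to increase with $\nu$, the column space is invariant under $A^T+\partial$. The final rank is therefore reached by $\nu=l-1$. If $\dim\cN=1$, it equals $l-1$, so outside a finite set of instants $\ker Q_{l-1}^T$ is spanned by $(c,p(t))$. As $c_k=1$, the rows other than the $k$th are then independent. The converse follows from (ii).\epf

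\subsubsection{Dynamics for which all regular trajectories are solvable}
We now fix the basis functions and consider the plants
\begin{equation}\label{e:drift}
\dot x=f(x,u)+g(x),\qquad g\in C^\infty(\R^n,\R^n).
\end{equation}
All the definitions above apply with $f+g$ in place of $f$.

\begin{assu}\label{a:analytic}
The functions $f$ and $\phi$ are time-invariant and real analytic on $\R^n\times\R^m$, and $n\geq2$.
\end{assu}

An extremal is called \emph{regular} if, at some instant of its window,
\begin{equation}\label{e:regular}
\operatorname{rank}f_u=m,\qquad\det H_{uu}\neq0,\qquad p^T\dot x\neq0.
\end{equation}
On an interval where the first two conditions hold, the extremal is smooth and $H$ is constant. Since $p^T\dot x=H-c^T\phi$, the third condition then holds somewhere whenever the running cost is not constant. The drift $g$ is called \emph{informative} if $\dim\cN=1$ for every $c\in\R^k$ and every regular extremal, however short its window.

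Let $\Omega$ be the open set of points $\zeta=(x,u,p,c)$ with $x\neq0$, $\operatorname{rank}f_u=m$ and $\det H_{uu}\neq0$. It does not depend on $g$. In $\Omega$, extremals follow the vector field
\[
\dot x=f+g,\quad\dot p=-H_x,\quad\dot u=-H_{uu}^{-1}\big(H_{ux}(f+g)-f_u^TH_x\big),\quad\dot c=0.
\]
Compute $Q_\nu$ by differentiating along this field, and let $\cF$ be the countable family of all minors of order $l-1$ of all the $Q_\nu$. Each $F\in\cF$ is a function $F(\zeta,a)$ which is analytic in $\zeta$ and polynomial in finitely many of the Taylor coefficients $a$ of $g$ at $x$. The key fact is that finitely many coefficients never force all these minors to vanish.

\begin{lem}\label{l:extension}
Let Assumption \ref{a:analytic} hold and let $1,\phi_1,\dots,\phi_k$ be linearly independent. Let $\zeta=(x_0,u_0,p_0,c)\in\Omega$ satisfy $H_u=0$. Prescribe the Taylor coefficients of $g$ at $x_0$ up to any degree $s\geq0$, subject to $p_0^T(f(x_0,u_0)+g(x_0))\neq0$. Then there is a polynomial drift with these coefficients for which some $F\in\cF$ is non-zero at $\zeta$.
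\end{lem}
\pf Put $\ell=c^T\phi$ and let $e_0$ be the value of $H$ at $\zeta$, so that $e_0\neq\ell(x_0,u_0)$. On a ball $\mathcal O$ about $(x_0,p_0)$, the equation $H_u=0$ has an analytic solution $u=U(x,p)$ through $u_0$, which is independent of the drift. Shrink $\mathcal O$ so that $(x,U,p,c)\in\Omega$ and $\ell\neq e_0$ on it. Since $U_p=-H_{uu}^{-1}f_u^T$ has rank $m$, the map $(x,p)\mapsto(x,U(x,p))$ is open. The extremal of a drift will mean the one in $\mathcal O$ that starts from $(x_0,p_0)$ at $t=0$ and has $u=U$.

For a polynomial drift, Theorem \ref{t:exact}(iii) shows that $\cN$ does not depend on the length of the window. Among the polynomial drifts with the prescribed coefficients, choose $g$ for which this space, $\cN_g$, has the least dimension. It suffices to show that $\cN_g$ is spanned by $(c,p_0)$. Let $(x,p)$ be the extremal of $g$, put $v_0=\dot x(0)\neq0$, and choose $T>0$ with $v_0^T\dot x>0$ on $[0,T]$.

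\emph{Step 1: Null pairs survive every change of the drift away from $x_0$.}
Let $\tilde g$ be smooth and equal to $g$ near $x_0$. Let $\tilde\cN$ be the space $\cN$ for its extremal on an interval $[0,\tilde T]$. The two extremals agree for small $t$, so $\tilde\cN\subset\cN_g$.

Approximate $\tilde g$ by polynomials in $C^{s+2}$ on a large ball, and correct their Taylor polynomials at $x_0$ so that they have the prescribed coefficients. The corrections tend to zero. The resulting extremals and Gramians on $[0,\tilde T]$ converge to those of $\tilde g$. By the choice of $g$, each of these Gramians has rank at most $l-\dim\cN_g$, and so does their limit. Hence $\tilde\cN=\cN_g$.

\emph{Step 2: Nearby curves are extremals of such drifts.}
Take any smooth curve $(\hat x,\hat p)(\tau)$, $\tau\in[0,T]$, which equals $(x,p)$ on $[0,T/2]$ and is sufficiently $C^1$-close to it. Introduce a new time by $t(0)=0$ and
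\[
\frac{dt}{d\tau}=\frac{\hat p^T\,d\hat x/d\tau}{e_0-\ell(\hat x,U(\hat x,\hat p))}.
\]
The right-hand side equals one on $(x,p)$, because $H$ is conserved, so it is positive for nearby curves. The reparametrised curve $(\tilde x,\tilde p)(t)$, $t\in[0,\tilde T]$, with $\tilde u=U(\tilde x,\tilde p)$, satisfies $v_0^T\dot{\tilde x}>0$ and
\begin{equation}\label{e:energy}
\rho:=\tilde p^T\dot{\tilde x}=e_0-\ell\neq0.
\end{equation}
Its defects $r_1=\dot{\tilde x}-f-g$ and $r_2=-\dot{\tilde p}-H_x$, with $H$ formed from $g$, vanish for $t\leq T/2$. Equation (\ref{e:energy}) reads $H+\tilde p^Tr_1=e_0$. Differentiating it and using $H_u=0$ gives $\tilde p^T\dot r_1=r_2^T\dot{\tilde x}$.

Choose smooth vector functions $w(t)\perp\tilde p(t)$ and $\eta(t)\perp\dot{\tilde x}(t)$, and a smooth scalar $\chi(t)$ that vanishes for $t\leq T/2$. Then
\[
\Gamma=\frac{\dot r_1\tilde p^T+\dot{\tilde x}r_2^T}{\rho}-\frac{\tilde p^T\dot r_1}{\rho^2}\,\dot{\tilde x}\tilde p^T+\chi w\eta^T
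\]
satisfies $\Gamma\dot{\tilde x}=\dot r_1$ and $\Gamma^T\tilde p=r_2$. On the slab $v_0^Tx_0\leq v_0^T\xi\leq v_0^T\tilde x(\tilde T)$, define $\theta(\xi)$ by $v_0^T\tilde x(\theta)=v_0^T\xi$, and put
\[
h(\xi)=r_1(\theta)+\Gamma(\theta)\big(\xi-\tilde x(\theta)\big).
\]
Extend $h$ by zero below the slab and smoothly above it. Along the curve, $h=r_1$ and the Jacobian of $h$ is $\Gamma$, because $\Gamma\dot{\tilde x}=\dot r_1$. Thus $(\tilde x,\tilde p)$ is the extremal of $\tilde g=g+h$ for every choice of $\chi$, $w$ and $\eta$. Also, $\tilde g=g$ near $x_0$.

\emph{Step 3: The costate of a null pair is parallel to $\tilde p$.}
Fix $(\delta,q_0)\in\cN_g$ and put $\psi=\delta^T\phi$. By Step 1, this initial value gives a null pair $(\delta,q_\chi)$ for every drift of Step 2. For $\chi=0$, write $q$ for its costate and $J$ for $f_x+\tilde g_x$. By (\ref{e:null}), the difference $\epsilon=q_\chi-q$ satisfies
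\[
f_u^T\epsilon\equiv0,\qquad\dot\epsilon=-(J+\chi w\eta^T)^T\epsilon-\chi\eta\,w^Tq,\qquad\epsilon(0)=0.
\]
Fix $t_1\in(T/2,\tilde T]$ and take $0\leq\chi\leq1$ with $\chi(t_1)=1$ and support shrinking to $t_1$. By Gronwall's inequality, $\epsilon\to0$ uniformly. Differentiating $f_u^T\epsilon\equiv0$ at $t_1$ and passing to the limit gives $(f_u^T\eta)(w^Tq)=0$ at $t_1$.

Suppose that $\dot{\tilde x}(\tilde T)$ is not parallel to the first column of $f_u$. For each $t_1$ near $\tilde T$, we can then choose $\eta$ with $f_u^T\eta\neq0$ at $t_1$. As $w\perp\tilde p$ is arbitrary, $q$ is parallel to $\tilde p$ near $\tilde T$.

Equations (\ref{e:null}) and $\ddot{\tilde x}=J\dot{\tilde x}+f_u\dot{\tilde u}$ show that $\psi+q^T\dot{\tilde x}$ is a constant, $e_1$. This constant is fixed at $t=0$, so it is the same for all curves. Together with (\ref{e:energy}), this gives
\[
q=\kappa(\tilde x,\tilde u)\,\tilde p\quad\text{near }\tilde T,\qquad\text{where}\quad\kappa(x,u)=\frac{\psi(x,u)-e_1}{\ell(x,u)-e_0}.
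\]
Subtracting $\kappa$ times the equations (\ref{e:null}) for $(c,\tilde p)$ from those for $(\delta,q)$ yields
\begin{equation}\label{e:kappa}
(\ell-e_0)\kappa_u=\psi_u-\kappa\ell_u=0,\qquad(\ell-e_0)\kappa_x=\psi_x-\kappa\ell_x=-\dot\kappa\,\tilde p.
\end{equation}

\emph{Step 4: The factor $\kappa$ is constant.}
In Step 2, the final values of $\hat x$, $\hat p$ and $d\hat x/d\tau$ can be chosen freely near those of the original extremal. Since $n\geq2$, the non-parallelism required in Step 3 can be arranged for every such final point. By (\ref{e:kappa}), there is an open set of $(x,p)$ on which $\kappa_u=0$ and $\kappa_x$ is parallel to $p$, both evaluated at $(x,U(x,p))$.

The map $(x,p)\mapsto(x,U)$ is open, so $\kappa$ depends only on $x$ in some open box. For fixed $x$, the vector $\kappa_x(x)$ is then parallel to all $p$ in an open set, and so it is zero because $n\geq2$. Hence $\kappa$ equals a constant $\kappa_0$ on an open set. By analyticity, $(\delta-\kappa_0c)^T\phi$ is constant everywhere, and independence gives $\delta=\kappa_0c$. On a curve of Step 3 ending in this open set, $q-\kappa_0\tilde p$ solves a homogeneous linear equation and vanishes at $\tilde T$. Therefore $q_0=\kappa_0p_0$.\epf

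The passage from such an extension property to genericity follows the infinite-codimension technique of singularity theory \cite{tougeron}. The argument is given in full.

\begin{thm}\label{t:generic}
Let Assumption \ref{a:analytic} hold. If $1,\phi_1,\dots,\phi_k$ are linearly dependent, then $\dim\cN\geq2$ for every drift and every regular extremal. If they are linearly independent, the following hold.

(i) The informative drifts contain a dense $G_\delta$ subset of $C^\infty(\R^n,\R^n)$, with the topology of locally uniform convergence of all derivatives.

(ii) Let $\varrho$ be a smooth scalar function with $\varrho(x)\neq0$ for $x\neq0$. For multi-indices $\alpha$, let $\gamma_\alpha$ be independent and uniformly distributed on $[-1/\alpha!,1/\alpha!]^n$. Then $g(x)=\varrho(x)\sum_\alpha\gamma_\alpha x^\alpha$ is almost surely informative.

(iii) If $f$ and $\phi$ are polynomials, then for every sufficiently large $\nu$, all polynomial drifts of degree at most $\nu$ outside a proper algebraic set are informative.
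\end{thm}
\pf If $\delta^T\phi$ is constant and $\delta\neq0$, then $(\delta,0)$ is a null pair. It is not a multiple of $(c,p)$, since $p\not\equiv0$. Now assume independence.

Call $(\zeta,a)$ \emph{bad} if $\zeta\in\Omega$, $H_u=0$, $p^T(f+g)\neq0$ and all $F\in\cF$ vanish. Conditions (\ref{e:regular}) are open and imply $\dot x\neq0$, so a regular extremal satisfies them at an instant with $x\neq0$. By Theorem \ref{t:exact}(ii), a drift that is not informative therefore has a bad point. Let $\mathcal J^s$ be the space of Taylor coefficients of degree at most $s$, and let $K=\dim\Omega+1$.

Fix a bad point and a degree $s$. Freeze $\zeta$ and the coefficients of degree at most $s$. By Lemma \ref{l:extension}, some $F\in\cF$ is a non-zero polynomial in the remaining coefficients. It vanishes at the bad point. Considering a non-vanishing derivative of least order, we obtain a partial derivative $G_1$ of $F$, possibly $F$ itself, and a coefficient $a_{i_1}$ of degree above $s$, such that $G_1=0$ and $\partial G_1/\partial a_{i_1}\neq0$ at that point. Repeat this with $s$ larger than the degrees of all coefficients used so far. After $K$ repetitions, the point satisfies
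\begin{equation}\label{e:manifold}
G_1=\dots=G_K=0,\qquad\det\big[\partial G_j/\partial a_{i_h}\big]_{j,h=1}^K\neq0,
\end{equation}
because this matrix is triangular. There are only countably many systems of the form (\ref{e:manifold}). Each defines a submanifold $S$ of codimension $K$ in some $\Omega\times\mathcal J^s$. Say that $g$ \emph{meets} $S$ if some $\zeta$, together with the Taylor coefficients of $g$ at $x$, lies in $S$. A drift that meets no $S$ is informative.

Fix $S$ and a smooth $g_0$, and let $g=g_0+\varrho\pi$, with $\pi$ a polynomial map of degree at most $s$. Since $\varrho\neq0$ on $\Omega$, the map sending $(\zeta,\pi)$ to $\zeta$ and the Taylor coefficients of $g$ at $x$ is a diffeomorphism onto $\Omega\times\mathcal J^s$. The preimage of $S$ has dimension $\dim\mathcal J^s-1$. Hence the $\pi$ for which $g$ meets $S$ form a Lebesgue null set.

Write $S$ as a countable union of compact sets. The drifts meeting one of these form a closed set, which has empty interior by the preceding paragraph with $\varrho=1$. Baire's theorem gives (i). This decomposition also shows that meeting $S$ is a measurable event. Conditioning on the $\gamma_\alpha$ of degree above $s$ and applying Fubini's theorem gives (ii).

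For (iii), define $\Sigma_\nu\subset\Omega\times\mathcal J^\nu$ as the bad points were defined, but using only the minors of $Q_\nu$. Each minor is a polynomial divided by a power of $\det H_{uu}$, so $\Sigma_\nu$ is semialgebraic. We use two standard facts \cite[Section 2.8]{bcr}: a semialgebraic set has the dimension of its Zariski closure, and a proper algebraic subset of an irreducible real algebraic set has smaller dimension.

Each of the finitely many irreducible components $Y$ of the Zariski closure of $\Sigma_\nu$ contains a point of $\Sigma_\nu$. By Lemma \ref{l:extension}, the numerator of some minor does not vanish identically on the cylinder over $Y$, which is irreducible. For $\nu'>\nu$, the set $\Sigma_{\nu'}$ projects into $\Sigma_\nu$. So for large $\nu'$ it is empty or has larger codimension than $\Sigma_\nu$. Thus the codimension is at least $K$ for all large $\nu$. Projecting as above, with $g_0=0$ and $\varrho=1$, the drifts of degree at most $\nu$ that meet $\Sigma_\nu$ form a semialgebraic set of positive codimension.\epf

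\begin{rem}
With $\varrho=\varepsilon\|x\|^2e^{-\|x\|^2}$, the drift in (ii) is uniformly small and does not change the linearisation at the origin.
\end{rem}

\begin{rem}
The condition $n\geq2$ cannot be dropped. Take $n=m=1$, $\phi_2=x^2+u^2$, $\phi_1=x^2\phi_2$ and $c=(0,1)$. Along any extremal with $H=0$, substitution shows that $((1,0),x^2p)$ is a null pair, whatever the dynamics. Some regularity is also needed: the extremal $u\equiv0$, $p\equiv0$ of the cost $\|u\|^2$ never reveals a weight on $\|u\|^4$.
\end{rem}

\subsection{Solvability for the hard-constrained method}
\begin{cor}\label{c:hard}
Let $t_f<\infty$ and $p(t_f)=0$. The minimisers of (\ref{e:hard}) are the vectors $c+\delta$ for which $\delta_k=0$ and there is a null pair $(\delta,q)$ with $q(t_f)=0$. In particular, the hard-constrained method recovers the weights whenever the soft-constrained method does, and hence along every such regular extremal of an informative drift.
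\end{cor}
\pf The function $L\delta$ is the solution of the first equation in (\ref{e:null}) with $q(t_f)=0$. Hence $\delta\in\ker W$ if and only if $(\delta,L\delta)$ is a null pair. Since $p=Lc$, we have $c\in\ker W$, and the minimum is zero.\epf

\section{Solvability of both methods for a Linear Time Invariant primary problem}
Theorem \ref{t:generic} does not decide the question for a given plant. This will now be done for
\begin{equation}\label{e:lq}
\underset{u}{\text{minimize}}\ \int_0^{t_f}(x^TDx+u^TEu)\,dt\quad\text{subject to}\quad\dot x=Mx+Nu,\quad x(0)=x_0,
\end{equation}
where $t_f\leq\infty$. The soft-constrained method is applied on any finite window.

\begin{assu}\label{a:lti}
Throughout this section, $(M,N)$ is controllable, $E>0$ is known, $D=\diag(d)\geq0$ is unknown, and $(D,M)$ is detectable.
\end{assu}

Here $c=(d,1)$. We regard $\cD$ as a subspace of $\R^n$ and write $\Delta=\diag(\delta)$. Then $\delta\in\cD$ if and only if some $q$ satisfies
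\begin{equation}\label{e:nulllti}
\dot q=-M^Tq-2\Delta x,\qquad N^Tq=0.
\end{equation}
By controllability, such a $q$ is unique. So $\dim\cN=1$ if and only if $\cD=\{0\}$.

For $t_f=\infty$, we have $u=\Theta x$ and $p=2\Pi x$, where $\Pi$ is the stabilising Riccati solution and $\Theta=-E^{-1}N^T\Pi$. Put $\bar M=M+N\Theta$ and
\[
\cV=\operatorname{span}\{x_0,\bar Mx_0,\dots,\bar M^{n-1}x_0\},\qquad r=\dim\cV.
\]
Let $\mu$ be the monic polynomial of least degree with $\mu(\bar M)x_0=0$. Its $r$ roots, counted with multiplicity, are the \emph{excited modes}. Let $X_\delta$ be the symmetric solution of
\begin{equation}\label{e:lyap}
\bar M^TX_\delta+X_\delta\bar M+\Delta=0.
\end{equation}

\subsection{Solvability using the soft-constrained method}
\subsubsection{Analysis for any number of inputs}
\begin{thm}\label{t:multi}
Let $t_f=\infty$. On every window,
\begin{equation}\label{e:ambiguity}
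\cD=\{\delta:\ N^TX_\delta v=0\text{ for all }v\in\cV\},
\end{equation}
so recovery requires $r\geq n/m$. For each given $D>0$ and $E>0$, almost every plant $(M,N)$ satisfies
\begin{equation}\label{e:count}
\dim\cD=\max\{0,\,n-mr\}\qquad\text{for all }x_0.
\end{equation}
\end{thm}
\pf If $N^Tq=0$, then $M^Tq=\bar M^Tq$, so $M$ can be replaced by $\bar M$ in (\ref{e:nulllti}). The general solution of the resulting differential equation is $q=2X_\delta x+e^{-\bar M^Tt}q_1$. The two terms have exponents in opposite open half-planes. Hence $N^Tq$ vanishes on a window if and only if both terms give zero for all $t$. This means that $q_1=0$ and $N^TX_\delta$ vanishes on $\cV$, which proves (\ref{e:ambiguity}). That formula imposes at most $mr$ linear conditions on $\delta$.

For (\ref{e:count}), parametrise the plants by their closed loops. Given a Hurwitz $\bar M$ and any $\Theta$, define
\[
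\bar M^T\Pi+\Pi\bar M+D+\Theta^TE\Theta=0,\qquad N=-\Pi^{-1}\Theta^TE,\qquad M=\bar M-N\Theta.
\]
This is a smooth map between spaces of equal dimension, and its image contains every controllable plant. It therefore suffices to prove (\ref{e:count}) for almost every $(\bar M,\Theta)$.

Let $\bar M=V\Lambda V^{-1}$ have simple eigenvalues $\lambda_j$ and eigenvectors $v_j$. Over $\mathbb C$, the space $\cV$ is spanned by the $v_j$ with $j$ in some set $\mathcal I$ of size $r$. By (\ref{e:lyap}), $X_\delta v_j=-(\bar M^T+\lambda_jI)^{-1}\diag(v_j)\delta$. Hence $\dim\cD=n-\operatorname{rank}R_{\mathcal I}$, where $R_{\mathcal I}$ stacks the blocks
\[
N^T(\bar M^T+\lambda_jI)^{-1}\diag(v_j),\qquad j\in\mathcal I.
\]
Its entries are rational functions of the complex variables $(V,\Lambda,\Theta)$, and they remain defined at $\Lambda=-I$ for small $\Theta$. At $\Lambda=-I$, take
\[
V_{ij}=i^{m(j-1)},\qquad(N_0)_{ih}=i^{h-1},\qquad\Theta=-\tfrac{\varepsilon}{2}E^{-1}N_0^TD,
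\]
where $i=1,\dots,n$ is the row index. Then $\Pi=D/2+O(\varepsilon^2)$ and $N=\varepsilon N_0+O(\varepsilon^3)$. As $\varepsilon\to0$, the matrix $-2R_{\{1,\dots,r\}}/\varepsilon$ tends to the Vandermonde matrix with nodes $1,\dots,n$ and exponents $0,\dots,mr-1$. Its rank is $\min\{n,mr\}$. By permuting indices, all the $R_{\mathcal I}$ have maximal rank outside a proper algebraic set of $(V,\Lambda,\Theta)$.

The complex pairs $(\bar M,\Theta)$ with simple spectrum for which some $R_{\mathcal I}$ loses rank form a constructible set. If it were Zariski dense, it would contain a non-empty Zariski open set, and so would its preimage in the variables $(V,\Lambda,\Theta)$. This has just been excluded. Its real points therefore have measure zero, as do the pairs with a repeated eigenvalue.\epf

\begin{rem}
If $D>0$, no method can do better. For small $\delta\in\cD$, the pair $(x,p+q)$ is a decaying extremal for the weight $D+\Delta>0$. The observed trajectory is therefore optimal for this weight too.
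\end{rem}

\subsubsection{Analysis for a single input}
Let $m=1$, $a(s)=\det(sI-M)$ and $b(s)=\operatorname{adj}(sI-M)N$, so that
\begin{equation}\label{e:b}
(sI-M)b(s)=a(s)N.
\end{equation}
By controllability, the entries $b_i$ form a basis of the polynomials of degree below $n$. Let $\eta$ be the vector with $\eta^Tb(s)=1$, and put $y=\eta^Tx$. This is the first coordinate of the controller canonical form, so $x=b(\partial)y$ and $u=a(\partial)y$. Define the $n\times n$ matrix $\cB$ by
\[
\beta_\delta(s):=\sum_{i=1}^n\delta_i\,b_i(s)b_i(-s)=\begin{bmatrix}1&s^2&\cdots&s^{2n-2}\end{bmatrix}\cB\,\delta.
\]
The matrix $\cB$ depends only on the plant. The polynomial $\beta_\delta$ is familiar from the return difference identity and the theory of equivalent quadratic costs \cite{kalman,kreindler}. The next theorem evaluates the test of \cite{source} in terms of it.

\begin{thm}\label{t:single}
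Let $m=1$ and $t_f\leq\infty$. Then $\cD=\{\delta:\beta_\delta(\partial)y=0\}$, and
\begin{equation}\label{e:factor}
\det(N_s^TQ_{2n})=\pm2^n\det\begin{bmatrix}N&\cdots&M^{n-1}N\end{bmatrix}\,\det\cB\;\det\big[y^{(i+2j)}\big]_{i,j=0}^{n-1}.
\end{equation}
The soft-constrained method recovers the weights if and only if $\det\cB\neq0$ and the functions $y,y^{(2)},\dots,y^{(2n-2)}$ are linearly independent.
\end{thm}
\pf Let $q$ be any solution of $(\partial+M^T)q=-2\Delta x$, and put $\omega=N^Tq$. By (\ref{e:b}), $b(-s)^T(sI+M^T)=-a(-s)N^T$. Applying $b(-\partial)^T$ therefore gives
\begin{equation}\label{e:scalar}
a(-\partial)\omega=2\beta_\delta(\partial)y.
\end{equation}
If $\omega\equiv0$, then $\beta_\delta(\partial)y=0$. Conversely, controllability allows $q$ to be chosen so that $\omega,\dots,\omega^{(n-1)}$ vanish at one instant. If $\beta_\delta(\partial)y=0$, then (\ref{e:scalar}) gives $\omega\equiv0$. This proves the formula for $\cD$, and the recovery criterion follows from the definition of $\cB$.

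The transpose of $N_s^TQ_{2n}$ maps $(\delta,q(t))$ to $(\omega,\dots,\omega^{(2n-1)})(t)$. Replace the last $n$ outputs by $\partial^ia(-\partial)\omega$, $i=0,\dots,n-1$. This changes the determinant at most in sign. By (\ref{e:scalar}), the new outputs equal $2[y^{(i+2j)}]\cB\delta$ and do not involve $q$. The first $n$ outputs depend on $q$ through the rows $N^T(-M^T)^i$. The matrix is thus block triangular, and (\ref{e:factor}) follows.\epf

\noindent\textbf{Case 1: Infinite horizon.}
\begin{cor}\label{c:modes}
Let $m=1$ and $t_f=\infty$. Then $\delta\in\cD$ if and only if $\mu(s)\mu(-s)$ divides $\beta_\delta(s)$. The weights are recovered if and only if $\det\cB\neq0$ and $r=n$. If $\det\cB\neq0$, then $\dim\cD=n-r$. For $n=2$, recovery holds if and only if $x_0$ is neither zero nor an eigenvector of $\bar M$, and
\begin{equation}\label{e:second}
M_{12}N_2^2+M_{21}N_1^2\neq(M_{11}+M_{22})N_1N_2.
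\end{equation}
\end{cor}
\pf Since $y=\eta^Tx$ and $x=b(\partial)y$, a polynomial in $\partial$ annihilates $y$ if and only if it is divisible by $\mu$. The polynomial $\beta_\delta$ is even, and $\mu(s)$ and $\mu(-s)$ are coprime because $\mu$ is Hurwitz. This gives the first claim. The even multiples of $\mu(s)\mu(-s)$ of degree at most $2n-2$ form a space of dimension $n-r$, which gives the next two claims.

For $n=2$, we have $b_i(s)=N_is+b_i(0)$, with $b_1(0)=M_{12}N_2-M_{22}N_1$ and $b_2(0)=M_{21}N_1-M_{11}N_2$. Hence
\[
\det\cB=\big(b_2(0)N_1-b_1(0)N_2\big)\big(b_2(0)N_1+b_1(0)N_2\big).
\]
The first factor is non-zero by controllability. The second is non-zero exactly when (\ref{e:second}) holds.\epf

\noindent\textbf{Case 2: A polynomial nonlinearity in the input channel.} For the following explicit plants, the restriction on the excited modes disappears.

\begin{cor}\label{c:lure}
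Let $m=1$ and $\det\cB\neq0$. Replace the dynamics in (\ref{e:lq}) by $\dot x=Mx+N(u-\varphi(y))$, where $y=\eta^Tx$ and $\varphi$ is a polynomial of degree $j\geq2$. Then the soft-constrained method recovers the weights from every extremal along which $x$ is not constant, on any window.
\end{cor}
\pf The additional term in the equation for $q$ contains the factor $N^Tq$. Null pairs are therefore still given by (\ref{e:nulllti}), and $x=b(\partial)y$ still holds. If $\cD\neq\{0\}$, then (\ref{e:scalar}) shows that $y$ is a non-constant linear combination of monomials $t^ie^{\lambda t}$.

The costate obeys $(\partial+M^T)p=-2Dx+\eta\varphi'(y)N^Tp$ and $N^Tp=-2Eu$, while $u=a(\partial)y+\varphi(y)$. Applying $b(-\partial)^T$ gives
\begin{equation}\label{e:el}
E\big(a(-\partial)+\varphi'(y)\big)\big(a(\partial)y+\varphi(y)\big)+\beta_d(\partial)y=0.
\end{equation}
Choose a total order on $\mathbb C$ compatible with addition. If $y$ has a non-zero exponent, reverse the order if necessary so that this exponent is positive. Order the monomials first by $\lambda$ and then by $i$. The largest monomial $\mathfrak m$ of $y$ exceeds $1$, and differentiation produces no larger one. In (\ref{e:el}), the product $\varphi'(y)\varphi(y)$ contributes a non-zero multiple of $\mathfrak m^{2j-1}$. All other terms have degree at most $j<2j-1$ in $y$ and its derivatives, so they cannot cancel it. This contradicts the linear independence of the monomials.\epf

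\subsection{Solvability using the hard-constrained method}
\noindent\textbf{Case 1: Infinite horizon.} Let $m$ be arbitrary and $x_0\neq0$. As in \cite{source}, the costate assigned to the state weights $\delta$ is
\begin{equation}\label{e:L}
q(t)=2\int_t^\infty e^{M^T(\tau-t)}\Delta x(\tau)\,d\tau.
\end{equation}
A computation instead uses a window $[0,T]$ and imposes $\hat p(T)=0$. Let $\hat d_T$ be the resulting estimate. It is unique when $\cD=\{0\}$, since the difference of two minimisers gives a null pair. Let $\hat\sigma$ and $\sigma$ be the largest real parts of the eigenvalues of $M$ and of the excited modes, respectively.

\begin{thm}\label{t:hard}
\emph{Scenario 1.} If $\hat\sigma+\sigma<0$, then $W$ exists and the hard-constrained minimisers form the same set $d+\cD$ as the soft-constrained ones. If also $\cD=\{0\}$, then for every $\varepsilon>0$,
\[
\|\hat d_T-d\|=O\big(e^{(\max\{\hat\sigma,0\}+\sigma+\varepsilon)T}\big).
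\]

\emph{Scenario 2.} Let $\cD=\{0\}$ and let the roots of $\mu$ with real part $\sigma$ be simple. Suppose that $Mw=\hat\lambda w$ with $\operatorname{Re}\hat\lambda+\sigma>0$, and that $w^TDv\neq0$ for an eigenvector $v$ of $\bar M|_{\cV}$ belonging to one of those roots. Then $\hat d_T$ is bounded as $T\to\infty$, but does not converge to $d$.
\end{thm}
\pf If $\hat\sigma+\sigma<0$, the integral (\ref{e:L}) converges and decays exponentially in $t$, so $W$ exists. Any solution of $\dot q=-M^Tq-2\Delta x$ with $q=O(\|x\|)$ satisfies $e^{M^Tt}q(t)\to0$, and therefore equals (\ref{e:L}). This applies to $p=2\Pi x$ with $\delta=d$, so the true weights have zero residual. It also applies to $q=2X_\delta x$ for $\delta\in\cD$, so all of $d+\cD$ has zero residual. Conversely, any minimiser differs from $d$ by a solution of (\ref{e:nulllti}).

Now let $\cD=\{0\}$ and $T\geq1$. Let $\rho_T^2$ be the minimum of (\ref{e:hard}) on $[0,T]$, and $\hat p_T$ the minimising costate. The difference between the estimated and the true pair solves $\dot z=Az$, has $z_k=0$, and has output $Cz$ of $L^2$-norm $\rho_T$. The Gramian on $[0,1]$ is positive definite on $\{z_k=0\}$. Hence there is a constant $K_1$, independent of $T$, such that
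\begin{equation}\label{e:stability}
\|\hat d_T-d\|+\|\hat p_T(0)-p(0)\|\leq K_1\rho_T.
\end{equation}
The true weights have residual $-N^Te^{M^T(T-t)}p(T)$. Its norm bounds $\rho_T$, which gives the rate in Scenario 1.

Zero state weights have residual $2Eu$, so $\rho_T$ is always bounded. By (\ref{e:stability}), $\hat d_T$ is bounded, and so is
\[
w^T\hat p_T(0)=2w^T\diag(\hat d_T)\int_0^Te^{\hat\lambda t}x(t)\,dt.
\]
In Scenario 2, $x(t)=\sum_jv_je^{\lambda_jt}+o(e^{\sigma t})$, where the $\lambda_j$ are the distinct excited modes with real part $\sigma$ and the $v_j\neq0$ are their eigenvectors. Suppose that $\hat d_T\to d$. Dividing the last display by $e^{(\hat\lambda+\sigma)T}$ gives
\[
\sum_j\frac{w^TDv_j}{\hat\lambda+\lambda_j}\,e^{(\lambda_j-\sigma)T}\to0.
\]
A trigonometric polynomial that tends to zero has zero coefficients. This contradicts $w^TDv\neq0$.\epf

\begin{rem}\label{r:correction}
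In Scenario 1, solvability for an under-damped second-order single-input system is decided by (\ref{e:second}) alone, and is the same for all $x_0\neq0$. This corrects \cite[Lemma 4(ii)]{source}. The expressions given there for $H_rN$ and $H_cN$ are the two summands of the real part of $HN$, rather than its real and imaginary parts.
\end{rem}

\noindent\textbf{Case 2: Finite horizon.} Here the terminal condition carries information that the soft-constrained method discards.

\begin{thm}\label{t:finite}
Let $m=1$, $D>0$ and $t_f<\infty$, with free final state. For every controllable plant, including those with $\det\cB=0$, the hard-constrained method recovers the weights for all $x_0$ outside a proper algebraic set.
\end{thm}
\pf The optimal control is a linear time-varying feedback, so $x_0\mapsto x_f=x(t_f)$ is a linear isomorphism. We may therefore work with $x_f$. The pair $(x,p)$ ends at $(x_f,0)$ and evolves under
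\[
\mathcal H=\begin{bmatrix}M&-\tfrac12NE^{-1}N^T\\-2D&-M^T\end{bmatrix}.
\]
If $y\equiv0$ along a solution, then $x=0$, $u=0$ and $N^Tp=0$, whence $p=0$. So $\mathcal H$ is observable from the scalar output $y$, and has only finitely many left eigenvectors up to scale. None has the form $(0,w)$, since this would require $w^TD=0$. By the PBH test, $(x_f,0)$ is a cyclic vector of $\mathcal H$ for all $x_f$ outside finitely many proper subspaces. For these $x_f$, no non-zero polynomial in $\partial$ of degree below $2n$ annihilates $y$. Theorem \ref{t:single} then gives $\cD=\ker\cB$.

Let $\delta\in\ker\cB$. Theorems \ref{t:multi} and \ref{t:single}, applied to all infinite-horizon trajectories, give $X_\delta N=0$. Hence (\ref{e:lyap}) becomes $M^TX_\delta+X_\delta M+\Delta=0$, and $q=2X_\delta x$ solves (\ref{e:nulllti}) along every trajectory of the plant. By Corollary \ref{c:hard}, it remains to show that $\delta\mapsto X_\delta x_f$ is injective on $\ker\cB$ outside a proper algebraic set of $x_f$. One such $x_f$ suffices.

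Take $x_f=b(s)$, with $s$ real and all $b_i(s)\neq0$. If $X_\delta b(s)=0$, then (\ref{e:b}) gives
\[
\Delta b(s)=-X_\delta Mb(s)=-X_\delta\big(sb(s)-a(s)N\big)=0.
\]
Thus $\delta=0$.\epf

\section{Examples}
\textbf{Example 1:} Consider
\[
\dot x=\begin{bmatrix}0&1\\-1&0\end{bmatrix}x+\begin{bmatrix}1\\1\end{bmatrix}u,\qquad E=1,\qquad d_1,d_2>0,\qquad d_1+d_2=3.
\]
Here $b=(s+1,\,s-1)^T$, and (\ref{e:second}) fails. Since $a(s)a(-s)+\beta_d(s)=s^4-s^2+4$, the infinite-horizon closed-loop polynomial is $s^2+\sqrt5\,s+2$, which is under-damped. (i) The soft-constrained method fails for every initial state and every horizon. This can be checked directly from $x_1^2-x_2^2=\frac12\partial(x_1-x_2)^2$. (ii) The hard-constrained method fails for $t_f=\infty$ by Theorem \ref{t:hard}. For each finite $t_f$, it succeeds from almost every initial state by Theorem \ref{t:finite}.

\textbf{Example 2:} Add a cubic spring to the second example of \cite{source}:
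\[
\dot x_1=x_2,\qquad\dot x_2=-0.64x_1-0.16x_2-\varepsilon x_1^3+u,\qquad D=20I,\qquad E=1.
\]
Here $b=(1,\,s)^T$, $y=x_1$ and $\det\cB=-1$. (i) For $\varepsilon=0$ and $t_f=\infty$, both methods fail exactly on the two eigenlines of $\bar M$. (ii) For every $\varepsilon\neq0$, the soft-constrained method succeeds along every non-constant optimal trajectory, by Corollary \ref{c:lure}.

\textbf{Example 3:} The third example of \cite{source} has $b=(1,\,s+0.5)^T$, $D=0.0019I$, $E=1$ and an under-damped closed loop, with $\hat\sigma\approx0.4466$ and $\sigma\approx-0.4477$. Condition (\ref{e:second}) holds. By Corollary \ref{c:modes} and Theorem \ref{t:hard}, both methods recover the weights from every $x_0\neq0$. However, $\hat\sigma+\sigma\approx-0.0011$, so the bound on the truncation error decays very slowly. This may explain the numerical failure of the hard-constrained method reported there.

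\section{Conclusion}
The observability test for minimum principle based IOC was shown to be exact for analytic data. For controllable LTI problems of any order with diagonal state weight and known input weight, the infinite-horizon ambiguity was determined, and for one input the test was separated into a condition on the plant and a condition on the trajectory. The two methods coincide over an infinite horizon when $\hat\sigma+\sigma<0$, whereas the hard-constrained method can be strictly stronger over a finite horizon. For analytic time-invariant problems with at least two states, independence of the basis functions modulo constants is exactly what is needed for a generic drift to make all regular trajectories solvable. Measurement noise, the cases not covered by the two scenarios of Theorem \ref{t:hard}, and an explicit degree in Theorem \ref{t:generic}(iii) were not addressed.

\end{document}
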